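# TIME-VARYING MARKOV DECISION PROCESSES WITH A SAMPLE PATH CONSTRAINT: ONE DECOMPOSITION FOR ALL POLICIES

Claude

*Autonomous unpublished manuscript*

Ross and Varadarajan decomposed a finite, time-homogeneous Markov decision process into strongly communicating classes. We show that such a decomposition exists, and is essentially unique, when the law of motion varies arbitrarily with time and there are at most $N$ states at each epoch. The expected number of changes of class is bounded uniformly over all policies. The best bound is determined by a round-trip probability, up to a factor whose worst-case growth is exponential in $N$. This extends the Blackwell–Sonin decomposition-separation theorem from Markov chains to controlled processes. We use it to reduce optimization under a sample path constraint to an unconstrained problem, and we characterize the aggregated processes that can arise.

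**1. Introduction.** Suppose that a Markov decision process (MDP) has at most $N$ states at each epoch, and that its law of motion, rewards and costs change with the epoch in a known but arbitrary way. Given a starting point $z$, the problem is to maximize

$$\phi(\mathbf u):=E_{\mathbf u}^{z}\left[\liminf_{n\to\infty}\frac1n\sum_{m=1}^n r_m(X_m,A_m)\right]\tag{1}$$

among the policies $\mathbf u$ for which

$$P_{\mathbf u}^{z}\left(\limsup_{n\to\infty}\frac1n\sum_{m=1}^n c_m(X_m,A_m)\le\alpha\right)=1.\tag{2}$$

Ross and Varadarajan [8] solved the finite, time-homogeneous problem by splitting the state space into strongly communicating classes and transient states. A related classification is due to Bather [1]. Under every policy the process settles in one class, and within a class the controller can choose among all the long-run behaviors possible there. The classes are built from stationary policies and a fixed transition graph, and a time-varying model has neither. Does the decomposition nevertheless exist?

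We prove that it does, with no assumption of periodicity, convergence or ergodicity, and no lower bound on the positive transition probabilities. There are at most $N$ classes, which now move with time. Let $1-\gamma$ be the best asymptotic probability of a round trip between two distinct classes. Then $\gamma>0$, and the classes can be chosen so that the supremum $K$, over all policies and starting points, of the expected number of changes of class satisfies

$$\frac{2(1-\gamma)}{\gamma}\le K\le\frac{40N^34^N}{\gamma}.\tag{3}$$

The lower bound holds for every choice of classes. There are also models with $\gamma=3/4$ in which every choice has $K\ge2^{N-3}$. We do not determine the best base of the exponential.

The closest earlier work concerns a single nonhomogeneous Markov chain. Blackwell [2] decomposed its space-time into finitely many "jets" corresponding to the atoms of the tail $\sigma$-field; see also Cohn [4]. Sonin [9], [11] proved that the jets can be chosen so that the expected number of transitions between them is finite. This decomposition-separation theorem has been applied to consensus algorithms [3], and Sonin [10] used separation of jets to study Markov strategies for the Dubins–Savage criterion. Applied to an MDP, the theorem gives a separate partition for each Markov policy and says nothing about steering from one jet to another. Here one partition serves all policies, including history-dependent ones. To our knowledge no such decomposition has been given before. Work on nonhomogeneous MDPs with average rewards, such as [12], relies instead on ergodicity or reachability conditions.

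The proof replaces the transition graph by the bounded excessive functions. These have at most $N$ joint limits along trajectories, and the limits identify the classes. The classes are then separated by moving barriers, a device due to Sonin, in a form that does not depend on the law of the process.

Notation and two standard facts appear in §2. The decomposition and its sharpness are established in §3. In §4 we treat (1)–(2). In §5 we show that aggregating the classes yields a time-homogeneous MDP, and we determine which ones occur.

**2. Preliminaries.** At epoch $n\ge1$ the state $X_n$ lies in a set $\mathcal S_n$ with $1\le|\mathcal S_n|\le N$. A pair $z=(n,x)$ with $x\in\mathcal S_n$ is a *point*, and $\mathcal Z$ is the set of points. Each point has a nonempty, finite or countable set of actions. The law of motion is $p_n(y\mid x,a)$, and $|r_n|,|c_n|\le1$.

Policies may be randomized and history-dependent. They may start at any point, in which case earlier terms of the sums in (1) and (2) are zero. A *Markov* policy uses only the current point. Let $\mathcal F_n$ be generated by the history up to and including $X_n$.

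A *tail function* is one that is measurable with respect to $(X_m,A_m)_{m\ge n}$ for every $n$. Tail events are defined likewise. A tail event is *negligible* if it has $P^z_{\mathbf u}$-probability zero for all $z$ and $\mathbf u$. Unless a policy is specified, "a.s." means outside a negligible event. For a bounded tail function $F$ put

$$v_F(z):=\sup_{\mathbf u}E^z_{\mathbf u}F,$$

and write $v_B$ when $F$ is the indicator of $B$.

A function $h$ on $\mathcal Z$ is *excessive* if it is bounded and

$$h(n,x)\ge\sum_y p_n(y\mid x,a)\,h(n+1,y)\quad\text{for all }n,x,a.$$

Then $h(n,X_n)$ is a bounded supermartingale under every policy, so it converges a.s.

LEMMA 1. *For every bounded tail function $F$, the function $v_F$ is excessive and $\lim_n v_F(n,X_n)\ge F$ a.s.*

PROOF. Any action can be followed by a nearly optimal policy from the next point, which gives the first assertion. The continuation of $\mathbf u$ after a history is a policy from the current point, so $v_F(n,X_n)\ge E^z_{\mathbf u}[F\mid\mathcal F_n]$. The right side tends to $F$ by Lévy's theorem. □

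The next lemma is the familiar restart argument for tail objectives; compare [5].

LEMMA 2. *Let $B$ be a tail event.*

(a) *If $P^z_{\mathbf u}(B)\ge1-\eta$, there is a stopping time $\tau$ such that $P^z_{\mathbf u}(\tau<\infty)\le2\eta$ and $B$ holds $P^z_{\mathbf u}$-a.s. on $\{\tau=\infty\}$.*

(b) *If $v_B\equiv1$, then from every point some policy gives $B$ probability one.*

PROOF. Let $\tau$ be the first epoch at which $P^z_{\mathbf u}(B\mid\mathcal F_n)\le1/2$. Then $\eta\ge\frac12P^z_{\mathbf u}(\tau<\infty)$, and Lévy's theorem completes (a). For (b), use a policy with $\eta=1/4$, start another such policy at $\tau$, and so on. Each attempt is abandoned with conditional probability at most $1/2$. Hence with probability one some attempt is never abandoned, and $B$ occurs. □

**3. Decomposition of time-varying MDPs.** For $\mathscr C\subseteq\mathcal Z$, let $[\mathscr C]$ be the event that $(n,X_n)\in\mathscr C$ for all large $n$.

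DEFINITION 1. A partition $\{\mathscr C_1,\dots,\mathscr C_I,\mathscr T\}$ of $\mathcal Z$, with $\mathscr T$ possibly empty, is a *decomposition into strongly communicating classes* if

(i) one of the events $[\mathscr C_i]$ occurs a.s., and none of them is negligible;

(ii) $v_B=v_{[\mathscr C_i]}$ for each $i$ and every nonnegligible tail event $B\subseteq[\mathscr C_i]$.

Condition (ii) says that any long-run behavior that is possible in a class is as easy to achieve as settling in that class.

Let $J$ count the epochs $n$ at which $(n,X_n)$ and $(n+1,X_{n+1})$ lie in different members of the partition. The *switching constant* of the decomposition is

$$K:=\sup_{z,\mathbf u}E^z_{\mathbf u}J.$$

EXAMPLE 1. At a state $x$, a safe action stays put. A risky action leads to an absorbing state with probability $1/(n+1)$ and otherwise stays put. If the risky action is used at all late epochs, the process leaves $x$. Yet every infinite set of epochs has an infinite subset on which it can be used with positive probability of never leaving. So, in contrast to [8, Proposition 2], actions that may leave a class cannot be discarded.

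We first find the events $[\mathscr C_i]$, and afterwards the sets $\mathscr C_i$.

LEMMA 3. *There are disjoint nonnegligible tail events $E_1,\dots,E_I$, with $I\le\liminf_n|\mathcal S_n|$, one of which occurs a.s., and which have the following properties. Write $v_i:=v_{E_i}$ and*

$$\beta_t(z):=\sup_{\mathbf u}\sum_i t_iP^z_{\mathbf u}(E_i),\qquad t\in\mathbb R^I.$$

(a) *For every excessive $h$ there are constants $\ell_i(h)$ such that $h(n,X_n)\to\ell_i(h)$ a.s. on $E_i$. For all $z$ and $\mathbf u$,*

$$h(z)\ge\sum_i\ell_i(h)P^z_{\mathbf u}(E_i).\tag{4}$$

(b) *For every bounded tail function $F$ we have $v_F=\beta_t$ and $\ell_i(v_F)\ge t_i$, where*

$$t_i=\sup\{s:E_i\cap\{F\ge s\}\text{ is not negligible}\}.$$

*In particular $\ell_i(v_i)=1$, and $v_B=v_i$ for every nonnegligible tail event $B\subseteq E_i$.*

(c) *The numbers $q_{ij}:=\ell_i(v_j)$ satisfy $q_{ij}q_{ji}<1$ for $i\ne j$. In particular $v_i\ne v_j$.*

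PROOF. Let $\mathbf h$ be a finite tuple of excessive functions. Finitely many sequences $(x_n)$ along which $\mathbf h(n,x_n)$ has distinct limits must occupy distinct states at every late epoch. There are therefore at most $\liminf_n|\mathcal S_n|$ possible limits. Let $\Lambda(\mathbf h)$ consist of those that occur on a nonnegligible event. The limit belongs to $\Lambda(\mathbf h)$ a.s.

Choose $\mathbf h$ so that $\Lambda(\mathbf h)=\{\lambda_1,\dots,\lambda_I\}$ has as many elements as possible, and put $E_i=\{\mathbf h(n,X_n)\to\lambda_i\}$.

(a) For any excessive $h$, projection maps $\Lambda(\mathbf h,h)$ onto $\Lambda(\mathbf h)$. By maximality it is a bijection, which defines $\ell_i(h)$. The supermartingale inequality gives (4).

(b) Since $F\le t_i$ a.s. on $E_i$, we have $v_F\le\beta_t$. Lemma 1 gives $\ell_i(v_F)\ge t_i$, and then (4) gives $v_F\ge\beta_t$.

(c) For excessive $h\ge0$, (4) yields $h\ge\ell_j(h)v_j$. Taking limits on $E_i$ gives $\ell_i(h)\ge q_{ij}\ell_j(h)$. If $q_{ij}=q_{ji}=1$, then $\ell_i$ and $\ell_j$ agree on nonnegative excessive functions. By adding constants they agree on all excessive functions, contradicting $\lambda_i\ne\lambda_j$. □

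The number $q_{ij}$ is the best asymptotic probability of passing from class $i$ to class $j$. Put

$$\gamma:=\min_{i\ne j}(1-q_{ij}q_{ji})>0,$$

with $\gamma=1$ if $I=1$.

Doob's inequality controls the crossings of an interval, but not of a single level, so fixed level sets of the $v_i$ do not obviously give $K<\infty$. Sonin [9] overcame this difficulty for a given martingale with boundedly many values by letting the level move. The following is a form of his barrier theorem in which the barrier depends only on the sets of possible values and the constant is explicit.

LEMMA 4. *Let $0\le a<b\le1$, and let $\Gamma_n\subseteq[0,1]$ satisfy $|\Gamma_n|\le N$. There is a sequence $d_n\in(a,b)\setminus\Gamma_n$, taking finitely many values, such that every supermartingale $(Y_n)_{n\ge s}$ with $Y_n\in\Gamma_n$ satisfies*

$$E\,\#\{n\ge s:(Y_n-d_n)(Y_{n+1}-d_{n+1})<0\}\le\frac{40(N+1)4^N}{b-a}.$$

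PROOF. *Construction.* Form a binary tree of closed intervals with root $[a,b]$ and leaves at depth $N$. An internal node $D$ is cut into five consecutive pieces: margin, child, margin, child, margin. Each margin has length $|D|/(3N+3)$, and the two children have equal length. A node of depth $k\le N$ thus has length

$$(b-a)2^{-k}\left(\frac N{N+1}\right)^k\ge\frac{b-a}{e\,2^k}.\tag{5}$$

Each internal node carries a pointer to one of its children, initially arbitrary. The nodes reached from the root by following pointers are *active*. At each epoch $n$ we arrange that

$$\text{the active node of depth }k\text{ contains at most }N-k\text{ points of }\Gamma_n,\quad 0\le k\le N.\tag{6}$$

If the inherited pointers satisfy (6), leave them alone. Otherwise let $k+1$ be the least depth at which (6) fails, and let $D$ be the active node of depth $k$. Its active child contains at least $N-k$ points of $\Gamma_n$, while $D$ contains at most $N-k$. Thus that child contains all of $\Gamma_n\cap D$. Flip the pointer of $D$. The newly active child contains no point of $\Gamma_n$, so this one flip restores (6).

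Let $d_n$ be the midpoint of the active leaf. By (6), that leaf is disjoint from $\Gamma_n$.

*A pathwise count.* Fix any sequence $y_n\in\Gamma_n$, $n\ge s$. For an interval $H$, let $U(H)$ be the number of its upcrossings plus downcrossings by this sequence. Suppose that $y_n-d_n$ and $y_{n+1}-d_{n+1}$ have opposite signs. There are three cases.

1. No pointer flips at epoch $n+1$. Both values lie outside the same active leaf, so the step crosses that leaf.

2. The pointer of $D$ flips and $y_{n+1}\notin D$. Both $d_n$ and $d_{n+1}$ lie in children of $D$. If $y_{n+1}$ is to the right of $D$, then $y_n<d_n$, and the step crosses the right margin of $D$. The other side is symmetric.

3. The pointer of $D$ flips and $y_{n+1}\in D$. Then $y_{n+1}$ lies in the child just abandoned. If the next flip of $D$ occurs at epoch $m$, then $y_m$ lies in the other child or outside $D$. So a margin of $D$ is crossed during $[n+1,m]$.

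For fixed $D$, the time intervals in case 3 have disjoint interiors, and at most one flip has no successor. The number of sign changes is therefore at most

$$\sum_{\text{leaves }H}U(H)+\sum_{\text{internal }D}\Bigl(1+2\sum_{\text{margins }H\text{ of }D}U(H)\Bigr).\tag{7}$$

*Expectations.* Let $H$ have endpoints $a'<b'$. By Doob's inequality, $(Y_n)$ makes at most $a'/|H|$ upcrossings of $H$ on average. Downcrossings exceed upcrossings by at most one, so $EU(H)\le(a'+b')/|H|\le2/|H|$. By (5), the expectation of (7) is at most

$$\frac{2e\,4^N}{b-a}+2^N+\frac{36e(N+1)}{b-a}\sum_{k<N}4^k\le\frac{40(N+1)4^N}{b-a}.\qquad\square$$

THEOREM 1. *Every time-varying MDP with at most $N$ states at each epoch has a decomposition into $I\le N$ strongly communicating classes with*

$$K\le40N^34^N/\gamma.$$

*Every decomposition satisfies $K\ge2(1-\gamma)/\gamma$ and, after renumbering, $[\mathscr C_i]=E_i$ a.s. Thus the classes are unique up to sets that are a.s. visited finitely often.*

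PROOF. *Existence.* If $I=1$, take $\mathscr C_1=\mathcal Z$. Otherwise consider each unordered pair of indices. Since $1-q_{ij}q_{ji}\le(1-q_{ij})+(1-q_{ji})$, its members can be named $i,j$ so that $1-q_{ij}\ge\gamma/2$. Apply Lemma 4 with

$$\Gamma_n=\{v_j(n,x):x\in\mathcal S_n\},\qquad a=q_{ij},\qquad b=1.$$

Say that $j$ *beats* $i$ at $(n,x)$ if $v_j(n,x)>d_n$, and that $i$ beats $j$ otherwise. Let $\mathscr C_i$ consist of the points at which $i$ beats every other index, and let $\mathscr T$ be the remainder.

The barrier takes finitely many values, all in $(q_{ij},1)$. Hence, a.s., $j$ eventually beats $i$ on $E_j$, and $i$ eventually beats $j$ on $E_i$. It follows that $[\mathscr C_i]=E_i$ a.s., and Lemma 3 gives both conditions of Definition 1.

Whenever the process moves to another member of the partition, the winner of some pair changes. Each $v_j(n,X_n)$ is a supermartingale under every policy, so

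$$K\le\binom N2\frac{80(N+1)4^N}{\gamma}\le\frac{40N^34^N}{\gamma}.$$

*Uniqueness.* Let $\mathscr C$ be a class of any decomposition. If $[\mathscr C]\cap E_i$ is not negligible, then (ii) and Lemma 3(b) give $v_{[\mathscr C]}=v_{[\mathscr C]\cap E_i}=v_i$. The $v_i$ are distinct, so $[\mathscr C]\subseteq E_i$ a.s. for exactly one $i$. By (i), every $i$ arises in this way.

Suppose that two classes $\mathscr C,\mathscr C'$ give the same $i$. On both $[\mathscr C]$ and $[\mathscr C']$ we have $v_i(n,X_n)\to1$ a.s. So from a point with $v_i>1-\eta$ the controller can reach, with probability above $1-\eta$, a later point with $v_i>1-\eta/2$ in whichever of the two classes it chooses. Starting with $\eta=1/4$ and alternating, it visits both classes infinitely often with probability at least $1/2$. This contradicts (i).

*Lower bound.* We may assume $I\ge2$ and $K<\infty$. Then $\kappa(z):=\sup_{\mathbf u}E^z_{\mathbf u}J$ is excessive. Let $z\in\mathscr C_i$ and $j\ne i$. Following $\mathbf u$ until epoch $m$ and then nearly maximizing the remaining count shows that

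$$\kappa(z)\ge E^z_{\mathbf u}\bigl[1((m,X_m)\in\mathscr C_j)\,(1+\kappa(m,X_m))\bigr].$$

Let $m\to\infty$ and take the supremum over $\mathbf u$. This gives $\kappa\ge(1+\ell_j(\kappa))v_j$ on $\mathscr C_i$, whence $\ell_i(\kappa)\ge q_{ij}(1+\ell_j(\kappa))$. Combine this with the same inequality for $j,i$, and write $\rho=q_{ij}q_{ji}$. Then

$$\ell_i(\kappa)\ge q_{ij}+\rho+\rho\,\ell_i(\kappa),$$

so $K\ge2\rho/(1-\rho)$. Now choose the pair with $\rho=1-\gamma$. □

Markov's inequality, applied afresh after every $\lceil2K\rceil$ changes, shows that $J$ also has a geometric tail, uniformly over policies and starting points.

With one action at each point, (ii) says that $[\mathscr C_i]$ is a tail atom whenever it has positive probability. Theorem 1 then gives Blackwell's jets with Sonin's separation property.

For a finite homogeneous MDP, it gives the classes of [8] split into cyclic phases. Indeed, suppose that a class has period $d$ under the policy that randomizes uniformly over the actions that cannot leave it. Its cyclic subclasses trace out $d$ subsets of $\mathcal Z$, and the collection of all these subsets satisfies (i) by [8, Proposition 2]. Started at a point of one subset, the randomizing policy has a trivial tail $\sigma$-field and visits each late point of that subset with probability bounded away from zero. So every excessive function tends to a constant on the subset, and (ii) follows from Lemma 3.

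If the $v_i$ do not depend on the epoch, a constant barrier in the widest gap of $(q_{ij},1)\setminus\Gamma_n$ gives $K\le2N^3/\gamma$. The exponential factor in (3) is thus due to time variation, and it cannot be avoided.

PROPOSITION 1. *For every $N\ge3$ there is an MDP with at most $N$ states at each epoch, finite action sets, $I=3$ and $\gamma=3/4$, all of whose decompositions satisfy $K\ge2^{N-3}$.*

PROOF. Take $\mathcal S_n=\Gamma_n\cup\{\dagger\}$, where $\dagger$ is absorbing and $\{0,1\}\subseteq\Gamma_n\subseteq[0,1]$. At $x\in\Gamma_n$ the controller names a target $y\in\Gamma_{n+1}$. The process moves to $y$ with probability $2^{-|x-y|}$, and otherwise to $\dagger$.

Given a positive integer $M$, define finite lists of sets $L_k(a,b)$ recursively. The list $L_0(a,b)$ consists of $M+1$ copies of $\{a,b\}$. For $k\ge1$ put $m=(a+b)/2$. A *round* is $L_{k-1}(a,m)$ with $b$ added to each set, followed by $L_{k-1}(m,b)$ with $a$ added to each set. The list $L_k(a,b)$ consists of $M$ rounds. Each of its sets has $k+2$ elements and contains $a,m,b$. Let $(\Gamma_n)$ run through $L_{N-3}(0,1)$ for $M=1,2,\dots$, with the set $\{0,1\}$ inserted between successive lists.

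Lemma 3 gives $I\le3$. The function equal to $2^{-x}$ on $\Gamma_n$ and to $0$ at $\dagger$ is excessive, and it distinguishes the constant trajectories at $0$, $1$ and $\dagger$. So there are three classes, which we index by these states. By (4), $v_0(n,x)\le2^{-x}$, and a direct move to $0$ attains this bound. Symmetrically, $v_1(n,x)=2^{x-1}$. Thus $q_{01}=q_{10}=1/2$ and $\gamma=3/4$.

Take a decomposition with $K<\infty$, and label each point by the member of the partition containing it. At late epochs, $0$ and $1$ have constant, different labels. Consider a late list with $M>K$.

Suppose that $a$ and $b$ have constant, different labels throughout a sublist $L_k(a,b)$ with $k\ge1$. The controller can stay at the midpoint without risk, so the midpoint's label changes at most $K$ times. It is therefore constant during some round, and there it differs from the label of $a$ or of $b$. Our supposition thus passes to a sublist $L_{k-1}$ on an interval of half the length.

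After $N-3$ such steps we obtain two states at distance $\delta=2^{-(N-3)}$ with constant, different labels for $M+1$ epochs. Alternating between them gives $K\ge\sum_{j=1}^M2^{-j\delta}$. Letting $M\to\infty$ yields $K\ge1/(2^\delta-1)\ge1/\delta$. □

Boundedness of $|\mathcal S_n|$ cannot be replaced by any growth condition. Let the depth of the lists tend to infinity with $M$, as slowly as desired. Lemma 3 and the uniqueness proof use only $\liminf|\mathcal S_n|<\infty$, so there are still three classes. The argument above then gives $K=\infty$ for every decomposition.

**4. Optimization with a sample path constraint.** Write $R$ for the lower limit in (1) and $B_\alpha$ for the event in (2). A policy is *feasible* from $z$ if (2) holds, and $\phi^*(z)$ is the supremum of (1) over such policies. A feasible policy is *$\epsilon$-optimal* if $\phi(\mathbf u)>\phi^*(z)-\epsilon$, and *optimal* if $\phi(\mathbf u)=\phi^*(z)$.

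Moving within a class may now carry a small risk of leaving it, whereas (2) tolerates no risk of failure. We therefore restrict the MDP first and decompose it afterwards.

4.1. *The restricted MDP.* Call $W\subseteq\mathcal Z$ *viable* if each of its points has an action that keeps the process in $W$ with probability one. Unions of viable sets are viable, so every set has a largest viable subset. A nonempty viable set, with the actions that keep the process in it, defines a model MDP-$W$. The preceding results apply to this model from its first epoch onward.

Let $W^*$ be the set of points from which a feasible policy exists. After any history of positive probability, the continuation of a feasible policy is feasible. Hence $W^*$ is viable, and every feasible policy acts as a policy of MDP-$W^*$.

Put $W_0=\mathcal Z$. Given $W_k$, let $Z_k$ be the set of its points at which $B_\alpha$ has value less than one in MDP-$W_k$. Let $W_{k+1}$ be the largest viable subset of $W_k\setminus Z_k$. By Lemma 3(b), the value in question is the best probability of settling in a class of MDP-$W_k$ on which $B_\alpha$ is not negligible.

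Although $\mathcal Z$ is infinite, this recursion terminates. The counting argument resembles one of Kupferman and Vardi [6] for graphs of bounded width.

PROPOSITION 2. $W^*=W_N$.

PROOF. If $W^*\subseteq W_k$, then $W^*$ is disjoint from $Z_k$ and, being viable, lies in $W_{k+1}$. Thus $W^*\subseteq W_k$ for all $k$.

If all points of $W_k$ at some epoch have value one, so do all its earlier points. A nonempty $Z_k$ therefore contains a point at every late epoch. The sets $Z_k$ are disjoint, so $Z_k=\emptyset$ for some $k\le N$. Then $W_N=W_k$, and Lemma 2(b) gives $W_k\subseteq W^*$. □

4.2. *The intermediate MDP.* For the rest of this section assume $W^*\neq\emptyset$, and let all notation refer to MDP-$W^*$. Let $G$ be the set of $i$ for which $B_\alpha\cap E_i$ is not negligible. Put $t_i=-1$ for $i\notin G$, and

$$t_i:=\sup\{s:B_\alpha\cap E_i\cap\{R\ge s\}\text{ is not negligible}\},\qquad i\in G.$$

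The *intermediate MDP* is MDP-$W^*$ with no constraint, reward $t_i$ on $\mathscr C_i$, and reward zero on $\mathscr T$. By Theorem 1 its optimal expected average reward is $\beta_t$. We next show that the supremum defining $t_i$ is attained.

LEMMA 5. *For $i\in G$, the event $B_i:=B_\alpha\cap E_i\cap\{R\ge t_i\}$ is not negligible.*

PROOF. Identify each state set with a subset of $\{1,\dots,N\}$. Put $\bar c_n=n^{-1}\sum_{m<n}c_m(X_m,A_m)$, and define $\bar r_n$ likewise. The vector $Y_n=(X_n,\bar c_n,\bar r_n)$ lies in a fixed compact subset of $\mathbb R^3$, which we equip with the maximum norm.

For $k\ge3$, the event $B_\alpha\cap E_i\cap\{R>t_i-2^{-k}\}$ has value $v_i$, and $\sup v_i=1$. So there are a starting point, a policy $\mathbf w_k$ and a later epoch $m_k$ such that, with probability above $1-2^{-k}$,

$$(n,X_n)\in\mathscr C_i,\quad\bar c_n<\alpha+2^{-k},\quad\bar r_n>t_i-2^{-k}\quad\text{for all }n\ge m_k.\tag{8}$$

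Let $\mu^k_n$ be the law of $Y_n$ under $\mathbf w_k$. The laws on a compact set form a compact space in the Kantorovich distance. By diagonalization, there is an infinite set of epochs along which $\mu_n^k$ converges to some $\mu^k$ for every $k$. Passing to a subsequence of the policies and renumbering preserves (8), so we may assume that $\mu^k$ and $\mu^{k+1}$ are at distance less than $4^{-k}$.

Choose increasing epochs $n_k\ge\max(m_k,m_{k+1})$ at which $\mu^k_{n_k}$ and $\mu^{k+1}_{n_k}$ are also at distance less than $4^{-k}$. By Markov's inequality, the histories of $\mathbf w_k$ and $\mathbf w_{k+1}$ up to $n_k$ can be coupled so that their values of $Y_{n_k}$ differ by less than $2^{-k}$, except with probability at most $2^{-k}$. When this coupling succeeds, the two histories end in the same state.

Now start with $\mathbf w_3$. At epoch $n_k$ the controller holds a $\mathbf w_k$-history. It draws a $\mathbf w_{k+1}$-history from the coupling, adopts it, and continues with $\mathbf w_{k+1}$. After a failed coupling it acts arbitrarily and continues the construction by simulation, so that the $k$th history always has the law given by $\mathbf w_k$. The conditional distributions of its actions given the true history define a policy with the same trajectory law.

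With probability at least $1-2\sum_{k\ge3}2^{-k}=1/2$, every coupling succeeds and each adopted history satisfies the conditions in (8) while it is in use. For $n_k\le n\le n_{k+1}$, the true accumulated cost and reward then differ from those of the adopted history by at most

$$\sum_{j=3}^k2^{-j}n_j=o(n_k).$$

Hence $B_\alpha\cap[\mathscr C_i]\cap\{R\ge t_i\}$ has probability at least $1/2$. □

4.3. *Existence results.*

THEOREM 2. *A feasible policy from $z$ exists if and only if $z\in W_N$. In that case*

$$\phi^*(z)=\beta_t(z).$$

*For each $\epsilon>0$, an $\epsilon$-optimal policy is obtained by following a pure Markov policy up to a fixed epoch and then pursuing $B_i$ in the class reached, with a feasible policy as fallback. If MDP-$W^*$ has a single class, an optimal policy exists.*

PROOF. The first assertion is Proposition 2. Under a feasible policy, $E_i$ has probability zero for $i\notin G$, and $R\le t_i$ a.s. on $E_i$ for $i\in G$. Hence $\phi^*\le\beta_t$.

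Fix $\eta\in(0,1/4)$. Call a point *ready for $i$* if $i\in G$, the point lies in $\mathscr C_i$, and $v_i>1-\eta$ there. Let $g=t_i$ at points ready for $i$, and $g=-1$ at all other points. For every $i$ we have $g(n,X_n)\to t_i$ a.s. on $E_i$. So there are a policy $\mathbf u$ and an epoch $m$ with

$$E^z_{\mathbf u}\,g(m,X_m)>\beta_t(z)-\eta.$$

By finite-horizon dynamic programming, $\mathbf u$ can be taken pure and Markov.

Follow $\mathbf u$ until epoch $m$. If the point reached is not ready, switch to a feasible policy. If it is ready for $i$, Lemmas 3(b) and 5 provide a policy giving $B_i$ probability above $1-\eta$. Follow that policy, and switch to a feasible one at the stopping time of Lemma 2(a). These switches are possible because the process remains in $W^*$.

With probability one, either a feasible policy takes over or $B_i\subseteq B_\alpha$ occurs. The resulting policy is therefore feasible. From a point ready for $i$, its expected reward is at least $t_i-4\eta$, since $R\ge-1$ and $t_i\le1$. Its expected reward from $z$ thus exceeds $\beta_t(z)-5\eta$, and $\eta$ is arbitrary.

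Finally, if $I=1$, then $G=\{1\}$ and $v_{B_1}=v_1\equiv1$. Lemma 2(b) gives a policy under which $B_1$ has probability one, and this policy is optimal. □

In [8] the $\epsilon$-optimal policy can be chosen stationary. The corresponding claim for Markov policies is false here, even with a single class. As in examples of Mayr and Munday [7], the controller must respond to a random move that the state no longer records.

EXAMPLE 2. The states are $-1,0,1$, reward and cost both equal the state, and $\alpha=1/2$. Time is divided into blocks, and block $k$ has three parts of length $k!$. The state is $0$ in the first part and equals an independent fair sign $\xi_k$ in the second. It then returns to $0$ for one extra epoch, at which the controller chooses the state $\zeta_k=\pm1$ for the third part.

The running average is monotone within each part. At the ends of the parts it equals $0$, $\xi_k/2$ and $(\xi_k+\zeta_k)/3$, up to $o(1)$. So the choice $\zeta_k=-\xi_k$ is feasible and earns $-1/2$. Under a Markov policy, all the $\xi_k$ and $\zeta_k$ are independent. By the Borel–Cantelli lemmas, feasibility forces $\sum_kP(\zeta_k=1)<\infty$, and the reward is then $-2/3$.

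**5. The aggregated MDP.** Return to an arbitrary time-varying MDP, and put $\sigma_i(t):=\ell_i(\beta_t)$ for $t\in\mathbb R^I$. Taking limits on $E_i$ shows that $\sigma_i$ is sublinear and that $\sigma_i(t)\le\max_jt_j$. Consequently

$$\sigma_i(t)=\max_{q\in Q_i}q\cdot t$$

for a unique nonempty compact convex set $Q_i$ of probability vectors. Write $\sigma(t)=(\sigma_1(t),\dots,\sigma_I(t))$, and let $e_i$ be the $i$th unit vector.

DEFINITION 2. The *aggregated MDP* has states $1,\dots,I$. An action in state $i$ is a vector $q\in Q_i$, which is the distribution of the next state.

This MDP is time-homogeneous, however irregular the original model may be. It is a convex system of the kind studied by Bather [1].

THEOREM 3. (a) *The sets $Q_i$ have the following properties:*

- (A1) $e_i\in Q_i$;
- (A2) *if $q\in Q_i$ and $q^j\in Q_j$ for all $j$, then $\sum_jq_jq^j\in Q_i$;*
- (A3) *if $e_j\in Q_i$ and $e_i\in Q_j$, then $i=j$.*

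(b) *If state $j$ earns $t_j$, the optimal expected average reward of the aggregated MDP from $i$ is $\sigma_i(t)$.*

(c) *Every family of compact convex sets of probability vectors satisfying* (A1)–(A3) *arises from a time-varying MDP with $I$ states and two actions.*

PROOF. (a) Lemma 3(b) gives $\sigma_i(t)\ge t_i$ for all $t$, which is (A1). Applying (4) to $\beta_t$ gives $\beta_t\ge\beta_{\sigma(t)}$. Hence

$$\sigma_i(t)\ge\sigma_i(\sigma(t))\ge\sum_jq_j\,(q^j\cdot t)\quad\text{for all }t,$$

which is (A2). Since $q_{ij}=\sigma_i(e_j)$, Lemma 3(c) gives (A3).

(b) By (A1) and (A2), $\sigma(t)$ dominates $t$ and is excessive for the aggregated MDP. It therefore bounds the expected average reward. The bound is attained by making one maximizing move and then staying put.

(c) Let $\sigma_i$ now denote the support functions of the given sets. For each $i$ choose a sequence $q^{i,n}\in Q_i$ having every element of $Q_i$ as a subsequential limit. At the point $(n,i)$, allow the controller to stay at $i$ or to move according to $q^{i,n}$.

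By (A2), each function $(n,i)\mapsto\sigma_i(t)$ is excessive. By (A1) and (A3), the functions with $t=e_1,\dots,e_I$ separate the states, so $X_n$ is a.s. eventually constant. The controller can stay at any state forever, and there are at most $I$ classes. Thus $E_i$ is a.s. the event that $X_n$ is eventually $i$.

Since $\sigma(t)\ge t$, (4) gives $\beta_t(n,i)\le\sigma_i(t)$. Waiting for a nearly maximizing move, making it, and then staying put gives the reverse inequality. So the aggregated MDP has the prescribed action sets. □

By Lemma 3(b), this one homogeneous model gives the limiting value of every bounded tail criterion. In particular, by Theorem 2, the constrained value $\phi^*(n,X_n)$ converges a.s. on $E_i$ to the value at $i$ of the aggregated MDP of MDP-$W^*$, with the rewards of §4.2.
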